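# Transient Delivery Guarantees from Steady-State Feasibility in Friction-Dominated Gas Networks with Common Pressure Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the mass that must be curtailed when a schedule is validated with steady-state equations and then run on a network that stores gas. The setting is isothermal, friction-dominated flow with quadratic friction on an arbitrary metric graph. Connected pipes share their pressure limits, and a device is throttled only when its own node reaches a limit. The nomination must be steady-state feasible at each instant, but may otherwise vary arbitrarily.

Without compressors, at least $23/27\approx0.852$ of the requested mass is delivered, less the initial line pack deficit. This holds for every topology, pipe volume and switching speed, and no constant above $(2+\sqrt2)/4\approx0.854$ is valid. If the entries can supply $e^{5/8}$ times their nominations, the best constant is exactly $1/(1+\tfrac12e^{-15/8})\approx0.929$. With ideal flow-controlled compressors in any arrangement, curtailment is at most $4/27$ of the mass scheduled through exits and compressors, plus the initial deficit.

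Without compressors we also prove that local throttling delivers as much as any curtailment policy with foresight, and that long-run deliveries exceed the steady-state optimum for the mean nomination by a factor of at most $27/23$.

## I. Introduction

Pipeline capacity is usually assessed with steady-state equations [3], [4], although the loads that use this capacity change over time. The gas stored in the pipes, called line pack, is often regarded as a reserve that can only make a validated load easier to serve. Misra, Vuffray and Zlotnik [1] gave a rigorous account of the case of interval uncertainty. They showed that transient densities are monotone in the nodal injections, so two extreme scenarios certify every scenario between them.

Many uncertainty sets have no greatest or least element. Two distinct balanced vectors of net injections are never ordered, and neither are two loads that exhaust the same budget. For such sets, as observed in [1, Sec. VI-D], monotonicity allows one to discard the scenarios that lie between others. This can leave an infinite family of functions of time. We ask what a steady-state certificate for an arbitrary set guarantees when the load moves freely within that set.

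It does not guarantee feasibility, because a pressure depression left by one load can obstruct the next. We therefore equip the network with a continuous version of the real-time rule in [1, Sec. VII-B], which curtails a flow where a pressure limit is reached. The limits then hold at all times, and the question becomes how much gas is curtailed.

We answer this for friction-dominated flow with quadratic friction and common pressure limits on connected pipes. Up to the initial line pack deficit, the curtailed fraction in a network without compressors is bounded by an explicit function of a pressure margin and a supply margin. No other property of the network or the schedule enters.

- With no margins, the bound is $4/27\approx14.8\%$, and two pipes can come arbitrarily close to losing $(2-\sqrt2)/4\approx14.6\%$.
- With a sufficient supply margin, the bound is exact for every pressure margin.
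- With ideal flow-controlled compressors, the constant $4/27$ still applies if each passage through a compressor is counted in the scheduled mass.

For networks without compressors, we also show that no other curtailment policy does better, and we bound what transient operation can gain over steady operation. All these statements concern total delivered mass. They do not protect an individual consumer.

Section II reviews the model and earlier work. Sections III and IV define the dynamics and construct solutions by time discretization. Section V states the results, Section VI applies them, and Section VII gives two small examples. Section VIII concludes, and the proofs are in Appendices A–D.

## II. Motivation and Background

### A. Pipeline Model

For isothermal flow in a horizontal pipe with inertia neglected, the density $\rho$ and mass flow $\phi$ satisfy

$$S\,\partial_t\rho+\partial_x\phi=0,\qquad \partial_x\psi(\rho)=-\beta\,\phi|\phi|. \tag{1}$$

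Here $S$ is the cross section, $\beta>0$ is a friction coefficient, and $\psi'(\rho)=\rho\,p'(\rho)$ for the pressure law $p$. This is the gas model underlying [1]. We assume only that $\psi$ is continuously differentiable with $\psi'>0$, so non-ideal gases are included.

### B. Steady-State and Transient Certificates

Steady-state monotonicity was applied to robust optimization in [2]. The validation of single nominations and of whole sets of nominations is treated in [3], [4]. The transient theorem of [1] covers more general edge laws than ours and excludes all curtailment, but it needs ordered scenarios.

Static and dynamic models have been compared on examples and case studies [5], [6]. Groß, Pfetsch and Skutella [7] studied sequences of stationary flows that balance only in aggregate, and showed that they can outperform a stationary flow. In their model, storage is not tied to pressure. We know of no earlier network-independent bound on curtailment for (1).

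Several of our tools are standard.

- Minimum-pressure throttling has been used in simulation [8].
- Solutions of doubly nonlinear equations on metric graphs, without throttling, are constructed in [9] from the Crandall–Liggett theorem [10].
- The link between order preservation and $L^1$ contraction is classical [11], as is the use of convex functions of the density in energy estimates [12].
- Our path estimate is a length–area argument of the kind used for extremal length [13].

The overall strategy resembles proofs of topology-independent bounds on the price of anarchy, including their extension from equilibria to time averages [14], [15]. Here the storage term is what disappears on averaging.

## III. Throttled Flows on Metric Graphs

Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite network of oriented pipes with no isolated node. Its connected components are called *zones*. Compressors are separate devices that may join any two nodes.

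### A. Full System Dynamics

Each zone has one pair of limits $\rho_{\min}<\rho_{\max}$. In that zone, define the normalized potential drop and mass deficit by

$$u=\frac{\psi(\rho_{\max})-\psi(\rho)}{\psi(\rho_{\max})-\psi(\rho_{\min})},\qquad v=\frac{\rho_{\max}-\rho}{\rho_{\max}-\rho_{\min}}=b(u).$$

The limits become $0\le u\le1$, with $u=1$ at minimum pressure. The function $b$, which may depend on the zone, is a $C^1$ bijection of $[0,1]$ with $b'>0$. After each pipe is rescaled to $x\in[0,1]$, equation (1) becomes

$$m_e\,\partial_t b(u)=\partial_x\phi,\qquad \partial_xu=r_e\,\phi|\phi|. \tag{2}$$

We call $m_e>0$ the volume and $r_e>0$ the resistance of pipe $e$. The drop $u$ is continuous at each node $i$, where its value is $u_i$.

An integral without limits denotes $\sum_e\int_0^1dx$, and $\|v\|=\int m|v|$. For vectors, $|\cdot|$ is the $\ell^1$ norm. The usable line pack is $\Lambda=\sum_em_e$, and the initial deficit is $\Lambda_0=\|v(0)\|\le\Lambda$.

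A *nomination* $q=(d,s,c)$ consists of exit requests $d_i\ge0$, entry offers $s_i\ge0$, and compressor flows $c_{ij}\ge0$ from node $i$ to node $j$. A *schedule* is a locally integrable function $t\mapsto q(t)$.

**Local throttling rule.** The actual exit, entry and compressor flows are $d_i\xi_i$, $s_i\zeta_i$ and $c_{ij}\xi_i\zeta_j$. The factors lie in $[0,1]$, with $\xi_i=1$ unless $u_i=1$, and $\zeta_i=1$ unless $u_i=0$.

Compressors are thus ideal: they can meet their flow set point at any pressures within the limits. We encode the rule by one variable $z_i\in[-1,2]$ per node:

$$u_i=\min\{1,z_i^+\},\qquad \xi_i=\min\{1,2-z_i\},\qquad \zeta_i=\min\{1,1+z_i\}. \tag{3}$$

The net pipe flow into node $i$ is

$$I_i(\phi)=\sum_{e\text{ ends at }i}\phi_e(1)-\sum_{e\text{ starts at }i}\phi_e(0).$$

Mass balance at the node requires

$$I_i(\phi)=N_i(z,q):=d_i\xi_i-s_i\zeta_i+\sum_j\big(c_{ij}\xi_i\zeta_j-c_{ji}\xi_j\zeta_i\big). \tag{4}$$

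The curtailment rate, the curtailed mass and the delivered mass are

$$K(z,q)=\sum_id_i(1-\xi_i),\qquad C(T)=\int_0^TK\,dt,\qquad D(T)=\int_0^T|d|\,dt-C(T).$$

### B. Steady State

**Definition 1.** Let $0<\theta\le1$. A nomination is *$\theta$-feasible* if there are pipe flows $f_e\in\mathbb R$ and nodal drops $w_i\in[0,\theta]$ such that

$$w_j-w_i=r_ef_e|f_e|\quad\text{for }e=(i,j),\qquad I_i(f)=d_i-s_i+\sum_j(c_{ij}-c_{ji}). \tag{5}$$

These nominations form a closed set $\mathcal F_\theta$. The case $\theta=1$ is ordinary steady-state feasibility, and $\theta<1$ leaves a pressure margin.

For a network without compressors, the *steady-state throughput* of an arbitrary nomination is

$$W(q)=\max\{|\hat d|:\ \hat q\in\mathcal F_1,\ \hat q\le q\}.$$

Since $\mathcal F_1$ is closed, $W$ is upper semicontinuous and a maximizer can be selected measurably.

## IV. Discretized System Dynamics

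Switching schedules need not have smooth solutions, so we define solutions through implicit time steps.

A *configuration* is a triple $(z,u,\phi)$ in which $u:\Gamma\to[0,1]$ is continuous with nodal values (3), each $\phi_e$ lies in $W^{1,1}(0,1)$, and $\partial_xu=r\phi|\phi|$. A *step* of length $\tau$ from $v$ with nomination $q$ is a configuration satisfying

$$m\,\frac{b(u)-v}{\tau}=\partial_x\phi,\qquad I_i(\phi)=N_i(z,q)\quad\text{for all }i. \tag{6}$$

It updates $(v,C)$ to $(b(u),\,C+\tau K(z,q))$. For $\tau=\infty$, the first equation means $\partial_x\phi=0$.

**Proposition 1.** *Let the initial state be measurable with values in $[0,1]$.*

1. *A step exists for every $q$ and every $\tau\in(0,\infty]$. For finite $\tau$ the update is unique.*
2. *For a piecewise constant schedule, the updates converge in $L^1\times\mathbb R$ as each interval of constancy is divided into more and more equal steps. The limit $(v(T),C(T))$ is Lipschitz in $q\in L^1(0,T)$, and so extends uniquely to all schedules.*
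3. *Let $q$ be constant on $[t_0,t_1]$. Let $(\tilde z,\tilde u,\tilde\phi)(t)$ be configurations with $\tilde z$ continuous, $\tilde v=b(\tilde u)\in C^1([t_0,t_1];L^1)$, and*

$$\int|m\,\partial_t\tilde v-\partial_x\tilde\phi|+\sum_i|I_i(\tilde\phi)-N_i(\tilde z,q)|\le\varepsilon$$

*at every time. Then*

$$\|v-\tilde v\|(t_1)+\Big|C(t_1)-C(t_0)-\int_{t_0}^{t_1}K(\tilde z,q)\,dt\Big|\le\|v-\tilde v\|(t_0)+\varepsilon(t_1-t_0). \tag{7}$$

We call the limit in part 2 *the solution*. It satisfies the pressure limits by construction. Part 3 with $\varepsilon=0$ shows that it agrees with any classical solution on an interval where the nomination is constant.

## V. Delivery Guarantees

All results refer to the model of Section III. Proposition 1 and Theorem 2 are proved in Appendix A. Theorems 1, 3 and 4 are proved in Appendices B, C and D.

### A. Main Result

For $0<\theta\le1$ and $\kappa\ge1$, put

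$$\kappa_*(\theta)=\exp\Big(\frac{9}{8\theta}-\frac12\Big),\qquad \bar\kappa=\min\{\kappa,\kappa_*(\theta)\},$$

$$\ell(\theta,\kappa)=\Big[1+\bar\kappa^3\Big(\frac{27}{4\theta}-1-6\ln\bar\kappa\Big)\Big]^{-1}. \tag{8}$$

**Theorem 1.** *Suppose that $(d,s,c)(t)\in\mathcal F_\theta$ for almost every $t$. Run the network with the schedule $(d,\kappa s,c)$, where $\kappa\ge1$, and $\kappa=1$ if compressors are present. Then, for every $T$,*

$$C(T)\le\ell(\theta,\kappa)\int_0^T\big(|d|+|c|\big)\,dt+\Lambda_0. \tag{9}$$

*If $v(T)=v(0)$, the term $\Lambda_0$ can be omitted.*

The two ends of the family (8) are

$$\ell(\theta,1)=\frac{4\theta}{27},\qquad \ell_*(\theta):=\ell(\theta,\kappa_*)=\frac{1}{1+2\exp\big(\frac{27}{8\theta}-\frac32\big)}.$$

Table I gives rounded values.

**Table I.** The loss bound $\ell(\theta,\kappa)$.

| | $\kappa=1$ | $\kappa=1.25$ | $\kappa=1.5$ | $\kappa\ge\kappa_*$ | $\kappa_*$ |
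|---|---|---|---|---|---|
| $\theta=1$ | 14.8% | 10.4% | 8.2% | 7.1% | 1.87 |
| $\theta=0.75$ | 11.1% | 7.1% | 5.1% | 2.4% | 2.72 |
| $\theta=0.5$ | 7.4% | 4.4% | 2.9% | 0.26% | 5.75 |

### B. Optimality of Local Throttling

Raising both an entry and an exit need not order the pressures. It does order the deliveries.

**Theorem 2.** *Consider a network without compressors and two schedules $\tilde q\le q$ with the same initial state. Then $\tilde D(T)\le D(T)$ for every $T$.*

Any curtailment policy replaces $q$ by some schedule $\tilde q\le q$. Local throttling therefore delivers at least as much as a central operator who knows the future. It does so for all horizons at once, like Gale's universally maximal dynamic flows [16].

### C. Sharpness

**Theorem 3.** *Fix the function $b$ and $\varepsilon>0$.*

1. *For every $\theta\in(0,1]$ and $\kappa\ge1$ there are a tree network, with one entry and no compressors, and a periodic piecewise constant schedule $(d,s)$ in $\mathcal F_\theta$ with the following property. From any initial state, the solution for $(d,\kappa s)$ satisfies*

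$$\liminf_{T\to\infty}\frac{C(T)}{\int_0^T|d|\,dt}\ge\ell_*(\theta)-\varepsilon.$$

2. *For $\theta=\kappa=1$ there are a network of two pipes without compressors, and a periodic piecewise constant schedule in $\mathcal F_1$, for which this lower limit is at least $(2-\sqrt2)/4-\varepsilon$.*

Thus the constant in Theorem 1 is exact whenever $\kappa\ge\kappa_*(\theta)$. With no margins, the best constant lies between $0.1464$ and $0.1482$. By Theorem 2, the losses in Theorem 3 cannot be avoided by another curtailment policy.

### D. Two-Sided Bound

**Theorem 4.** *Consider a network without compressors and any schedule $q$, with mean $\bar q$ over $[0,T]$. Then*

$$\frac{23}{27}\int_0^TW(q(t))\,dt-\Lambda_0\;\le\;D(T)\;\le\;\frac{27}{23}\big(T\,W(\bar q)+\Lambda\big). \tag{10}$$

The lower bound uses a steady state for each instant, and the upper bound uses one steady state for the mean. We do not claim that $27/23$ is optimal.

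## VI. Discussion and Applications

### A. Robust Allocation over General Sets

**Corollary 1.** *Consider a network without compressors. Let $\mathcal U$ be any set of nominations such that $W(q)\ge\lambda|d|$ for all $q\in\mathcal U$. Then every schedule with values in $\mathcal U$ satisfies*

$$D(T)\ge\frac{23}{27}\,\lambda\int_0^T|d|\,dt-\Lambda_0.$$

*Proof.* Insert the hypothesis into the lower bound in (10). ∎

The hypothesis involves neither time nor pipe volumes. Checking it may still be hard, but any method for steady-state robust feasibility can be used, such as those in [4].

The gain over an interval envelope can be arbitrarily large. Suppose that $n$ consumers share a trunk line of unit capacity through laterals of negligible resistance, and that at most one runs at a time. The envelope includes the scenario in which all of them run. Over a long horizon it therefore admits a common rate of only about $1/n$. The steady-state test admits a rate of about one, and Corollary 1 guarantees $23/27$ of the requested mass in the long run.

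### B. Random Loads

Let $q(t)$ be an integrable stationary ergodic process on a network without compressors. Theorem 4, the ergodic theorem and the upper semicontinuity of $W$ give, almost surely,

$$\frac{23}{27}\,\mathbb E\,W(q)\le\liminf_{T\to\infty}\frac{D(T)}T\le\limsup_{T\to\infty}\frac{D(T)}T\le\frac{27}{23}\,W(\mathbb E q).$$

Both bounds use only the distribution of the nomination at a single time. No model of temporal correlation is needed.

### C. Repeated Compression

Suppose that a schedule in $\mathcal F_1$ has $|d|+|c|\le R|d|$, so that delivered gas is compressed at most $R-1$ times on average. For large $R$, the bound (9) gives no information about this schedule directly.

Multiplying the schedule by $\lambda\le1$ places it in $\mathcal F_{\lambda^2}$. Theorem 1 then guarantees the fraction $\lambda(1-4\lambda^2R/27)$ of the original request, less $\Lambda_0$. For $R\ge9/4$, the choice $\lambda=3/(2\sqrt R)$ gives the fraction $1/\sqrt R$.

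## VII. Examples

A *tank* is a dead-end pipe of very small resistance. In both examples the tank is large enough that its pressure hardly changes over one period, and the other pipes have negligible volume. Appendix C justifies these limits.

**Example 1 (two consumers).** An entry with ample supply at node 0 feeds the line $0\to1\to2$, whose pipes have unit resistance. There is a tank at node 1. The load alternates, for equal times, between $d_1=1$ and $d_2=1/\sqrt2$. Each load is steady-state feasible.

The tank balances at $u_1=16/25$. The first pipe then carries $4/5$, and the second can carry only $3/5$. Indeed $4/5$ is the average of $1$ and $3/5$. About $6.3\%$ of the requested mass is curtailed. With no storage at all, none would be.

**Example 2 (reversal).** A pipe of unit resistance joins node 0 to a tank at node 1. The nomination alternates, for equal times, between a unit transfer from 0 to 1 and a unit transfer from 1 to 0.

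The tank balances at $u_1=1/2$, so the pipe carries only $1/\sqrt2$ in each direction. The entry at node 0 is throttled in the first mode, and the exit at node 0 in the second. The curtailed fraction is $\tfrac12(1-1/\sqrt2)=(2-\sqrt2)/4$.

## VIII. Conclusions

Line pack can make a sequence of feasible steady states impossible to serve in full. For friction-dominated networks with common pressure limits and no compressors, the loss is at most a universal fraction of the request, apart from the initial deficit, and a local rule minimizes it. With enough supply margin we have determined that fraction exactly.

We have not determined the exact constant for $\kappa<\kappa_*$, the best constant in the upper bound of (10), or the best dependence on the number of compression stages. Node-dependent pressure limits and inertia are also outside the scope of our proofs.

## Appendix A: Proofs of Proposition 1 and Theorem 2

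For two configurations, let $\Omega=\{u>\tilde u\}$ and $P=\{i:z_i>\tilde z_i\}$.

**Lemma 1.** *Any two configurations satisfy*

$$\int_\Omega\partial_x(\phi-\tilde\phi)\le\sum_{i\in P}I_i(\phi-\tilde\phi).$$

**Lemma 2.** *Let $(z,u,\phi)$ satisfy (6) with $\tau<\infty$ and $v\in L^1$. For any configuration $(\tilde z,\tilde u,\tilde\phi)$ and any $\tilde v\in L^1$,*

$$\|b(u)-b(\tilde u)\|+\tau|K(z,q)-K(\tilde z,q)|\le\|v-\tilde v\|+\tau\mathcal R, \tag{11}$$

*where*

$$\mathcal R=\int\Big|m\,\frac{b(\tilde u)-\tilde v}{\tau}-\partial_x\tilde\phi\Big|+\sum_i|I_i(\tilde\phi)-N_i(\tilde z,q)|.$$

*Proof of Lemma 1.* Fix a pipe and write $\delta u=u-\tilde u$ and $\delta\phi=\phi-\tilde\phi$. By the friction law, $\delta u$ is $C^1$ and $\delta\phi$ has the sign of $\partial_x\delta u$.

A component of $\{\delta u>0\}$ with endpoints $x_0<x_1$ contributes $\delta\phi(x_1)-\delta\phi(x_0)$ to the integral. An endpoint at which $\delta u=0$ contributes a non-positive amount. This covers all interior endpoints and all endpoints at nodes outside $P$.

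Suppose that $x=1$ is a node in $P$, so that $\delta u(1)\ge0$. If a component ends there, that endpoint contributes $\delta\phi(1)$. Otherwise $\delta u(1)=0$ and $\partial_x\delta u(1)\ge0$, so $\delta\phi(1)\ge0$ may be added to the upper bound. The end $x=0$ is symmetric. Summing over the pipes proves the lemma. ∎

*Proof of Lemma 2.* On $P$ we have $\xi_i\le\tilde\xi_i$ and $\zeta_i\ge\tilde\zeta_i$. The reverse inequalities hold off $P$. Hence the entries in $P$ and the compressors entering $P$ carry at least as much under $z$ as under $\tilde z$, while the compressors leaving $P$ carry at most as much. Compressors inside $P$ cancel from the sum over $P$. Therefore

$$\sum_{i\in P}\big(N_i(z,q)-N_i(\tilde z,q)\big)\le-\sum_{i\in P}d_i|\xi_i-\tilde\xi_i|.$$

Subtract the two pipe equations, integrate over $\Omega$, and apply Lemma 1. This gives

$$\int_\Omega m\big(b(u)-b(\tilde u)\big)+\tau\sum_{i\in P}d_i|\xi_i-\tilde\xi_i|\le\int_\Omega m|v-\tilde v|+\tau\mathcal R_{\Omega,P},$$

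where $\mathcal R_{\Omega,P}$ is the part of $\mathcal R$ supported on $\Omega$ and $P$. The same argument applies to $\{u<\tilde u\}$ and $\{i:z_i<\tilde z_i\}$. These sets are disjoint from $\Omega$ and $P$, so adding the two inequalities gives (11). ∎

*Proof of Proposition 1.*

*Part 1.* Fix $z\in[-1,2]^{\mathcal V}$. Extend $b$ to a continuous increasing function on $\mathbb R$, with primitive $B$. On each pipe, minimize

$$\int_0^1\Big[\tfrac23\,r^{-1/2}|\partial_xu|^{3/2}+\frac m\tau\big(B(u)-vu\big)\Big]dx$$

over $W^{1,3/2}(0,1)$ with the end values (3). The functional is coercive and strictly convex, so it has a unique minimizer. Truncation to $[0,1]$ does not increase it, because $0\le v\le1$. Hence $0\le u\le1$.

The Euler–Lagrange equation is the first equation of (6), and it gives $|\partial_x\phi|\le m/\tau$. By the mean value theorem, $r\phi^2\le1$ at some point of the pipe. The Arzelà–Ascoli theorem and uniqueness now show that $\phi$ depends continuously on $z$ in the uniform norm.

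If $z_i=2$, then $u$ is maximal at $i$, so $I_i(\phi)\ge0$. Also $\xi_i=0$, so $N_i\le0$. If $z_i=-1$, both inequalities are reversed. By the Poincaré–Miranda theorem, the continuous map $z\mapsto(I_i-N_i)_i$ has a zero, which is a step. Uniqueness of the update follows from (11).

*Part 2.* We use the Crandall–Liggett theorem [10]. It states that if an operator $A$ on a Banach space is accretive and $\overline{\operatorname{dom}A}\subset\operatorname{ran}(\mathrm{Id}+\tau A)$ for all $\tau>0$, then $(\mathrm{Id}+tA/n)^{-n}$ converges on $\overline{\operatorname{dom}A}$ to a continuous semigroup of contractions.

Fix $q$ and give $L^1\times\mathbb R$ the norm $\|v\|+|C|$. For every configuration satisfying (4), let $A$ map $(b(u),C)$ to $(-\partial_x\phi/m,\,-K(z,q))$. Inequality (11) with $\mathcal R=0$ shows that $A$ is accretive.

The closure of its domain is $\{0\le v\le1\}\times\mathbb R$. Indeed, any measurable $u$ with values in $[0,1]$ is an $L^1$ limit of piecewise quadratic $C^1$ functions with values in $(0,1)$, nodal values $1/2$, and end slopes chosen to satisfy (4). The flows of these functions lie in $W^{1,1}$.

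Part 1 supplies the range condition, so the steps converge on each interval of constancy. For two nominations,

$$\sum_i|N_i(\tilde z,q)-N_i(\tilde z,\tilde q)|\le2|q-\tilde q|,\qquad |K(\tilde z,q)-K(\tilde z,\tilde q)|\le|q-\tilde q|.$$

Applying (11) on a common time grid gives the Lipschitz constant 3.

*Part 3.* Apply (11) to the given configurations at successive grid times and sum. The difference quotients of $\tilde v$ converge to $\partial_t\tilde v$ in $L^1$, uniformly in time. Letting $\tau\to0$ gives (7). ∎

*Proof of Theorem 2.* Averaging over short intervals preserves $\tilde q\le q$. By Proposition 1, it therefore suffices to treat discrete trajectories on a common grid. Lemma 1 gives

$$\big\|(b(u)-b(\tilde u))^+\big\|\le\big\|(v-\tilde v)^+\big\|+\tau\sum_{i\in P}\big(N_i(z,q)-N_i(\tilde z,\tilde q)\big).$$

On $P$ we have $s_i\zeta_i\ge\tilde s_i\tilde\zeta_i$, and off $P$ we have $d_i\xi_i\ge\tilde d_i\tilde\xi_i$. The last sum is thus at most $\sum_{i\in\mathcal V}(d_i\xi_i-\tilde d_i\tilde\xi_i)$. Summing over the steps gives

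$$0\le\big\|(v(T)-\tilde v(T))^+\big\|\le D(T)-\tilde D(T).\qquad∎$$

## Appendix B: Proof of Theorem 1

We test the dynamics with an increasing function of the drop. On $[0,1/\theta]$, define

$$\chi(\sigma)=\min\Big\{\bar\kappa,\ \exp\big((\tfrac98\sigma-\tfrac12)^+\big)\Big\},\qquad E(\sigma)=\frac{27}4\int_0^\sigma\chi^3,\qquad Y(\sigma)=\int_0^\sigma(E')^{2/3}.$$

Put $\eta(u)=E(u/\theta)$ and $y(u)=Y(u/\theta)$. The weighted dissipation of a configuration is

$$\mathcal D=\sum_e\mathcal D_e,\qquad \mathcal D_e=\int_0^1\phi\,\partial_x\eta(u)\,dx=\int_0^1r_e\,\eta'(u)\,|\phi|^3dx.$$

Let $(d,s,c)\in\mathcal F_\theta$, with steady state $(w,f)$. Since $w$ increases strictly in the direction of every nonzero flow, $f$ has no cycles. It therefore decomposes into directed pipe paths $\gamma$, from $i(\gamma)$ to $j(\gamma)$, with weights $\lambda_\gamma>0$. Allowing paths of length zero, we can arrange that

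$$\sum_{\gamma\ni e}\lambda_\gamma=|f_e|,\qquad \sum_{i(\gamma)=i}\lambda_\gamma=s_i+\sum_jc_{ji},\qquad \sum_{j(\gamma)=i}\lambda_\gamma=d_i+\sum_jc_{ij}. \tag{12}$$

In particular $\sum_\gamma\lambda_\gamma=|d|+|c|$. By (5), every path satisfies $\sum_{e\in\gamma}r_ef_e^2\le\theta$.

**Lemma 3.** *Every configuration satisfies*

$$\sum_\gamma\lambda_\gamma\,\big|y(u_{j(\gamma)})-y(u_{i(\gamma)})\big|^{3/2}\le\mathcal D.$$

**Lemma 4.** *We have $\eta(1)=1/\ell(\theta,\kappa)$, and for all $\sigma_0,\sigma_1\in[0,1/\theta]$,*

$$E(\sigma_1)-\kappa E(\sigma_0)-|Y(\sigma_1)-Y(\sigma_0)|^{3/2}\le1. \tag{13}$$

*Proof of Theorem 1.* In each zone, define the convex function $H$ by $H(0)=0$ and $H'(b(u))=\eta(u)$. Let $\mathcal H(v)=\int mH(v)$. For one step with nomination $(d,\kappa s,c)$, convexity and integration by parts give

$$\frac{\mathcal H(b(u))-\mathcal H(v)}\tau\le\int\eta(u)\,\partial_x\phi=\sum_iN_i\,\eta(u_i)-\mathcal D. \tag{14}$$

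Write $\eta_i=\eta(u_i)$. The three kinds of device contribute to the sum as follows.

- Exits are throttled only where $u_i=1$. They contribute $\sum_id_i\eta_i-\eta(1)K$.
- Entries are throttled only where $\eta_i=0$. They contribute $-\kappa\sum_is_i\eta_i$.
- A compressor contributes $c_{ij}\xi_i\zeta_j(\eta_i-\eta_j)$. It is throttled only if $u_i=1$ or $u_j=0$, and then $\eta_i\ge\eta_j$. Its contribution is therefore at most $c_{ij}(\eta_i-\eta_j)$.

Since $\kappa=1$ or $c=0$, equation (12) yields

$$\sum_iN_i\eta_i\le\sum_\gamma\lambda_\gamma\big(\eta_{j(\gamma)}-\kappa\,\eta_{i(\gamma)}\big)-\eta(1)K.$$

Insert this into (14), and apply Lemma 3 and then Lemma 4 to each path. We obtain

$$\mathcal H(b(u))-\mathcal H(v)+\tau\eta(1)K\le\tau\sum_\gamma\lambda_\gamma=\tau\big(|d|+|c|\big).$$

The functional $\mathcal H$ is Lipschitz in $L^1$. Summing over the steps and passing to the limit gives

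$$\mathcal H(v(T))+\eta(1)\,C(T)\le\mathcal H(v(0))+\int_0^T\big(|d|+|c|\big)\,dt \tag{15}$$

for piecewise constant schedules in $\mathcal F_\theta$. Every schedule in $\mathcal F_\theta$ is an $L^1$ limit of these: approximate it by step functions and move each value to a nearest point of $\mathcal F_\theta$. Hence (15) holds in general.

Both claims follow from (15), because $0\le\mathcal H(v)\le\eta(1)\|v\|$. ∎

*Proof of Lemma 3.* We have $y'=\theta^{-1/3}(\eta')^{2/3}$. On a pipe $e=(i,j)$, Jensen's inequality gives

$$|y(u_j)-y(u_i)|\le\theta^{-1/3}r_e\int_0^1\big(\eta'(u)|\phi|^3\big)^{2/3}dx\le\Big(\frac{r_e}\theta\Big)^{1/3}\mathcal D_e^{2/3}.$$

Sum along $\gamma$ and apply Hölder's inequality:

$$\big|y(u_{j(\gamma)})-y(u_{i(\gamma)})\big|\le\sum_{e\in\gamma}\Big(\frac{r_ef_e^2}{\theta}\Big)^{1/3}\Big(\frac{\mathcal D_e}{|f_e|}\Big)^{2/3}\le\Big(\sum_{e\in\gamma}\frac{\mathcal D_e}{|f_e|}\Big)^{2/3}.$$

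Raise this to the power $3/2$, multiply by $\lambda_\gamma$, and sum using the first identity in (12). ∎

*Proof of Lemma 4.* Let $\bar\sigma=\frac49+\frac89\ln\bar\kappa$, which is at most $1/\theta$. Note that $Y'=\frac94\,2^{2/3}\chi^2$. We first show that $E-Y^{3/2}\le1$.

- On $[0,4/9]$, we have $E-Y^{3/2}=\frac{27}4(\sigma-\sigma^{3/2})\le1$, with equality at $4/9$.
- On $[4/9,\bar\sigma]$, integration gives $Y=2^{2/3}\chi^2$ and $E=1+2\chi^3$. Thus $E-Y^{3/2}=1$.
- On $[\bar\sigma,1/\theta]$, the function $\chi$ is constant, so $Y'\le\frac94Y$. Hence $(E-Y^{3/2})'=Y'\big(\sqrt{Y'}-\frac32\sqrt Y\big)\le0$.

The same computation gives

$$\eta(1)=1+2\bar\kappa^3+\tfrac{27}4\bar\kappa^3\big(1/\theta-\bar\sigma\big)=1/\ell(\theta,\kappa).$$

Inequality (13) is immediate if $\sigma_1\le\sigma_0$. For the other case, fix $\kappa'>\kappa$ and maximize

$$E(\sigma_1)-\kappa'E(\sigma_0)-\big(Y(\sigma_1)-Y(\sigma_0)\big)^{3/2}$$

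over $0\le\sigma_0\le\sigma_1\le1/\theta$. Suppose a maximizer has $0<\sigma_0<\sigma_1$. There the derivative in $\sigma_0$ vanishes and the derivative in $\sigma_1$ is non-negative, so

$$\kappa'\sqrt{Y'(\sigma_0)}=\tfrac32\sqrt{Y(\sigma_1)-Y(\sigma_0)}\le\sqrt{Y'(\sigma_1)}.$$

This says that $\chi(\sigma_1)\ge\kappa'\chi(\sigma_0)$, which contradicts $1\le\chi\le\kappa$. The maximum is therefore attained where $\sigma_0=0$ or $\sigma_0=\sigma_1$, and is at most 1. Letting $\kappa'\downarrow\kappa$ proves (13). ∎

## Appendix C: Proof of Theorem 3

We describe an ideal operating cycle, show that it can be realized with pipes of positive volume and resistance, and then choose its parameters.

### A. Ideal Cycles

Take a trunk line with nodes $0,\dots,n$, where pipe $k$ joins $k-1$ to $k$ and has resistance $r_k$. Attach a tank to each of the nodes $1,\dots,n-1$. Suppose we are given numbers $g_k>F_k>0$ and $p_k\in(0,1)$ such that

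$$U_k:=\sum_{j\le k}r_jF_j^2\ \text{ satisfies }U_n=1,\qquad F_k=p_kg_k+(1-p_k)F_{k+1}\quad(k<n). \tag{16}$$

In *mode $j$*, the only request is $d_j=g_j$. Node 0 has a constant offer $s_0\ge F_1$.

In the ideal state of mode $j$, node $k$ has drop $U_{\min\{k,j\}}$. Pipe $k$ carries $F_k$ if $k\le j$ and nothing otherwise. Tank $k$ releases gas at the rate

$$J_k=\begin{cases}0,&j<k,\\ g_k-F_k,&j=k,\\ F_{k+1}-F_k,&j>k.\end{cases}$$

We set $\zeta_0=F_1/s_0$ in every mode and $\xi_n=F_n/g_n$ in mode $n$. All other factors equal one. These choices obey the throttling rule and balance every node.

The schedule is built from nested blocks. A *$k$-block* has length $T_k$, where

$$T_1=1,\qquad T_{k+1}=(1-p_k)\,T_k/M,$$

and $M$ is a large integer. An $n$-block is spent entirely in mode $n$. For $k<n$, a $k$-block consists of $M$ equal cycles. Each cycle spends the fraction $p_k$ of its time in mode $k$, and the rest in one $(k+1)$-block. The 1-block is repeated periodically.

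By (16), $J_k$ integrates to zero over each cycle of a $k$-block. In one period the ideal flows therefore deliver the mass $F_1$, and they curtail the mass

$$K_*=(g_n-F_n)\prod_{k<n}(1-p_k). \tag{17}$$

The requested mass per period is $F_1+K_*$.

### B. Realization

**Lemma 5.** *For every $\varepsilon>0$, one can choose $M$, positive volumes for all pipes, and positive tank resistances so that $\liminf_{T\to\infty}C(T)/T\ge K_*-\varepsilon$ from every initial state.*

*Proof.* Give tank $k$ the volume $m_k=T_k/\sqrt M$. Let every tank resistance and every trunk volume equal a small number $\mu$. Constants in $O(\cdot)$ depend only on $b$ and the data in (16).

Put $\delta_k(t)=m_k^{-1}\int_0^tJ_k\,dt'$. This function vanishes outside the $k$-blocks and at the end of each of their cycles, so

$$|\delta_k|=O\big(T_k/(Mm_k)\big)=O(M^{-1/2}).$$

We define an approximate trajectory in mode $j$ as follows.

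- At nodes $0$ and $n$, use the ideal drops and throttling factors.
- At a node $1\le k<n$, set $b(\tilde u_k)=b(U_{\min\{k,j\}})+\delta_k(t)$.
- On each trunk pipe, interpolate $\tilde u$ linearly and obtain $\tilde\phi$ from the friction law.
- On tank $k$, with $x=0$ at the trunk, set

$$\tilde\phi=-J_k(1-x),\qquad \tilde u=\tilde u_k-\tfrac\mu3\,J_k|J_k|\big(1-(1-x)^3\big).$$

Since $0<U_1<\dots<U_{n-1}<1$, these are configurations when $M$ is large and $\mu$ is small.

We first estimate the residuals in Proposition 1, part 3. The trunk flows differ from the ideal ones by $O(M^{-1/4})$, so the nodal residuals are $O(M^{-1/4})$. On a trunk pipe the residual is $\mu\,\partial_tb(\tilde u)$. On tank $k$ it is

$$J_k\Big(\frac{b'(\tilde u)}{b'(\tilde u_k)}-1\Big).$$

For fixed $M$, both pipe residuals tend to zero uniformly as $\mu\to0$.

We next estimate the jumps of $\tilde v$ at the switching times. The value $\tilde u_k$ jumps only at the endpoints of intervals spent in a mode $j<k$. There are $M^j$ intervals of mode $j$ per period, so there are at most $2nM^{k-1}$ such times. On tank $k$, each of these jumps has norm at most $m_k\le M^{1/2-k}$. Their total per period is $O(M^{-1/2})$.

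Every other jump on a tank, and every jump on a trunk pipe, has norm $O(\mu)$. The number of these jumps does not depend on $\mu$.

Choose $M$ large and then $\mu$ small, so that the residuals and jumps total at most $\varepsilon$ per period. Apply (7) between consecutive switching times, and use the triangle inequality at each switch. For integer $T$ this gives

$$|C(T)-K_*T|\le\Lambda+\varepsilon T.$$

Since $C$ is nondecreasing, the lemma follows. ∎

Example 1 is the case $n=2$, $r_1=r_2=1$, $(F_1,F_2)=(4/5,3/5)$, $(g_1,g_2)=(1,1/\sqrt2)$ and $p_1=1/2$.

### C. Choice of Parameters

*Proof of Theorem 3, part 1.* Let $a=9/(4\theta)-1$. For $n>a+1$, define $\omega\in(0,1)$ by $1-\omega^2=a/(n-1)$, and set

$$g_k=\omega^{k-1},\qquad F_k=\tfrac23g_k,\qquad 1-p_k=\frac1{3-2\omega},$$

$$r_1=\theta,\qquad r_k=\frac{\theta(1-\omega^2)}{g_k^2}\quad(k\ge2).$$

Then $r_1+\dots+r_j=\theta/g_j^2$. Hence mode $j$, with the entry nomination $g_j$ at node 0, is $\theta$-feasible. The conditions (16) hold because

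$$U_n=\tfrac49\theta(1+a)=1,\qquad p_k+\tfrac23\omega(1-p_k)=\tfrac23.$$

The actual offers $\kappa g_j$ are at most $\kappa$. By Theorem 2, replacing them with the constant offer $s_0=\kappa$ cannot increase curtailment. Lemma 5 therefore gives a long-run curtailed fraction of at least $K_*/(\frac23+K_*)$, up to an arbitrarily small error. By (17),

$$K_*=\frac13\Big(\frac{\omega}{3-2\omega}\Big)^{n-1}\longrightarrow\frac13e^{-3a/2}\qquad(n\to\infty).$$

The fraction tends to $1/(1+2e^{3a/2})=\ell_*(\theta)$. ∎

*Proof of Theorem 3, part 2.* Use the network of Example 2. Give the connecting pipe resistance 1 and volume $\mu$, and give the tank volume 1 and resistance $\mu$. Alternate between the 1-feasible nominations $s_0=d_1=1$ and $s_1=d_0=1$ on intervals of length $1/M$.

- In the first mode, set $\tilde u_0=0$, $\tilde\zeta_0=1/\sqrt2$ and $J=1-1/\sqrt2$.
- In the second mode, set $\tilde u_0=1$, $\tilde\xi_0=1/\sqrt2$ and $J=-(1-1/\sqrt2)$.

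Let $b(\tilde u_1)=b(1/2)+\int_0^tJ\,dt'$, and define the profiles on the two pipes as in Lemma 5. Then $\tilde u_1=1/2+O(1/M)$, so the nodal residuals are $O(1/M)$. For fixed $M$, the pipe residuals and the total jump per unit time tend to zero with $\mu$.

The approximate trajectory curtails at the mean rate $(2-\sqrt2)/4$, and $|d|=1$ at all times. Inequality (7) completes the proof as before. ∎

## Appendix D: Proof of Theorem 4

*Lower bound.* Choose a measurable $\hat q(t)\in\mathcal F_1$ with $\hat q(t)\le q(t)$ and $|\hat d(t)|=W(q(t))$. Theorem 1 with $\theta=\kappa=1$ gives the stated lower bound for the mass delivered under $\hat q$. By Theorem 2, the schedule $q$ delivers at least as much.

*Upper bound.* Averaging over short intervals preserves $\bar q$. By Proposition 1, it therefore suffices to treat a discrete trajectory.

Let $d^a$ and $s^a$ be the time averages of its actual exit and entry flows, and let $\bar\phi$ be the time average of its pipe flow. Then $(d^a,s^a)\le\bar q$ and $D(T)=T|d^a|$. Averaging (6) gives

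$$T\,\partial_x\bar\phi=m\big(v(T)-v(0)\big),\qquad I_i(\bar\phi)=d_i^a-s_i^a. \tag{18}$$

Inequality (14) also holds with $\eta(u)=u$. For this choice, $\sum_iN_iu_i\le\sum_id_i\xi_i$ and $0\le\mathcal H(v)\le\|v\|$. Summing over the steps and applying Jensen's inequality in time gives

$$T\int r|\bar\phi|^3\le D(T)+\Lambda_0. \tag{19}$$

Let $(z,w,f)$ be a step with $\tau=\infty$ for the nomination $(d^a,s^a)$, and let $K$ be its curtailment rate. Its actual exit and entry flows form a 1-feasible nomination below $\bar q$, so

$$|d^a|-K\le W(\bar q). \tag{20}$$

Exits are throttled only where $w_i=1$, and entries only where $w_i=0$. Testing the steady equations with $w$ therefore gives

$$\sum_i(d_i^a-s_i^a)\,w_i=K+\int f\,\partial_xw.$$

Testing (18) with $w$, and using $w\,(v(T)-v(0))\le1-v(0)$, gives

$$\sum_i(d_i^a-s_i^a)\,w_i\le\int\bar\phi\,\partial_xw+\frac{\Lambda-\Lambda_0}T.$$

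Now $\partial_xw=rf|f|$, and $f|f|(\bar\phi-f)\le\frac4{27}|\bar\phi|^3$ for all real $f$ and $\bar\phi$. Subtracting the last two displays and using (19), we find

$$TK\le\tfrac4{27}\big(D(T)+\Lambda_0\big)+\Lambda-\Lambda_0\le\tfrac4{27}D(T)+\Lambda.$$

Together with (20), this gives $\frac{23}{27}D(T)\le T\,W(\bar q)+\Lambda$. ∎
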